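\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\RP}{\mathcal{R}_P}
\newcommand{\RQ}{\mathcal{R}_Q}
\newcommand{\hb}{\widehat{\beta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Simple Proof of Monotonic Risk Relationships\\
under Distribution Shifts via Rotational Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of a model on shifted data is often predictable from its error on
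the training distribution. LeJeune, Liu, and Heckel characterized when this
happens for ridge-regularized linear models with Gaussian features, building
on a precise asymptotic description of the estimator. We give a short proof of
their main theorem that needs no such description. Rotational invariance and
concentration of quadratic forms give the linear relation for squared error
and the monotonic relation for misclassification error. Closed-form
estimators, three for regression and two for classification, give the
converse. Along the way we weaken a boundedness condition that the original
proof needs, and we correct the normalization in the converse for
classification.
\end{abstract}

\section{Introduction}

Models are usually selected on data from one distribution $P$ and then used on
data from another distribution $Q$. This is justified if the risk on $Q$ is an
increasing function of the risk on $P$, and experiments show that it often is,
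to a good approximation \citep{recht19,miller21}.

\citet[Theorem~3]{lejeune24} established such a relation for ridge-regularized
empirical risk minimization (ERM) in high dimensions. One curve describes all
losses, labeling functions, sample sizes, and regularization strengths. Their
proof has two main ingredients:
\begin{itemize}
\item A theorem of \citet{loureiro21}, proved through Gaussian min-max
comparison and the analysis of a system of fixed point equations, describes
the estimator by three scalars.
\item A functional equation in these scalars, solved by differentiation,
determines when one risk is a function of the other.
\end{itemize}

In this paper we prove the theorem without either ingredient. First, we split
the estimate into a component along the learnable part of the ground truth and
an orthogonal component, whose direction is uniformly random by symmetry. We
then show that, on the plane of these two components, the covariance of $Q$
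merely rescales the two axes. The risk relations follow by plane geometry.
They hold whatever the sizes of the two components are, so these sizes, which
are what the fixed point equations deliver, never have to be computed.
Finally, we obtain the necessary conditions from the linear loss, for which
the estimate is a signed sum of the covariates.

The only nonelementary result used in the proof is the Hanson--Wright
inequality.

\subsection{Prior Work on Risk Relations and Rotational Invariance}

Linear relations between risks were derived by \citet{miller21} for a Gaussian
mixture and by \citet{tripuraneni21} for random feature regression.
\citet{patil24} analyze the out-of-distribution risk of ridge regression under
general shifts. The theorem proved here, including its formulas and
parameters, is due to \citet{lejeune24}, whose proof is the only earlier one
that we know of.

Closest to our method are the exact stochastic representations of
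\citet{elkaroui13} for robust regression and of \citet[Lemma~2.1]{zhao22} for
logistic regression. Lemma~\ref{lem:symmetry} below is their symmetry
argument, applied to ridge-regularized ERM. Those works go on to study the
limits of the scalars in the representation; our observation is that risk
relations do not require this. The linear loss and its closed-form minimizer
are also known, in particular from \citet{vanrooyen15}. We use them to exhibit
estimators that force the necessary conditions, whereas the original proof
treats its three scalars as free variables.

\section{Monotonic Relations for Ridge-Regularized Linear Models}

In this section we recall the setting of \citet{lejeune24}, state the theorem,
and explain how our statement relates to theirs.

\subsection{Models and Risks}

Features are drawn from $P=\N(0,\Sigma_P/d)$ or $Q=\N(0,\Sigma_Q/d)$ on
$\R^d$. For a ground truth $\beta^*$, the risks of $\beta$ are
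\[
\RP(\beta)=\E_{x\sim P}\,\psi(x^\top\beta^*,x^\top\beta),\qquad
\RQ(\beta)=\E_{x\sim Q}\,\psi(x^\top\beta^*,x^\top\beta),
\]
with $\psi(z^*,z)=(z^*-z)^2$ for regression and
$\psi(z^*,z)=\mathbf 1\{z^*z<0\}$ for classification. The vector $\beta=0$
predicts no sign, and we assign it the misclassification error $1/2$ of a coin
flip. We write $\|\cdot\|$ for the Euclidean and operator norms.

\subsection{Estimators and Assumptions}

For a loss $\ell$ and $\lambda>0$, the estimator is
\begin{equation}\label{eq:erm}
\hb=\argmin_\beta\ \sum_{i=1}^n\ell(y_i,x_i^\top\beta)
+\frac\lambda2\|\beta\|^2 .
\end{equation}
We abbreviate its risks by $\RP$ and $\RQ$.

\begin{assumption}[Setup]\label{as:A}\hfill
\begin{enumerate}[label=\normalfont(A\arabic*)]
\item As $d\to\infty$, $n/d\to\delta\in(0,\infty)$.
\item The $x_i$ are i.i.d.\ from $P$, and
$y_i=\varphi(x_i^\top\beta^*,\xi_i)$, where the noise variables $\xi_i$ are
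independent of each other and of the covariates. The sequence $\E\|y\|^2/n$
has a finite limit.
\item The entries of $\beta^*$ are i.i.d., centered, and sub-Gaussian, with
variance $\sigma_\beta^2>0$. The matrix $\Sigma_P=\Pi_P$ is a deterministic
orthogonal projection of rank $d_P$, with $d_P/d\to r_P\in(0,1]$. The matrix
$\Sigma_Q$ commutes with $\Pi_P$ and may depend on $\beta^*$. The covariates
and noise are independent of the sequence $(\beta^*,\Sigma_Q)$.
\item The loss $\ell\colon\R^2\to\R$ is convex in its second argument and
pseudo-Lipschitz: $|\ell(v)-\ell(v')|\le C\|v-v'\|(1+\|v\|+\|v'\|)$. The
function $z\mapsto\sum_i\ell(y_i,z_i)$ has subgradients of norm $O(\sqrt n)$
when $\|z\|=O(\sqrt n)$, and has expectation $O(n)$ at a standard Gaussian
$z$.
\end{enumerate}
\end{assumption}

A \emph{training procedure} is a choice of sample sizes, labeling function
$\varphi$, noise law, loss, and $\lambda$ that satisfies
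Assumption~\ref{as:A}. With $\beta_P^*=\Pi_P\beta^*$, the shift is summarized
by
\[
\gamma_d=\frac{\beta_P^{*\top}\Sigma_Q\beta_P^*}{\|\beta_P^*\|^2},\qquad
\mu_d=\frac{\beta^{*\top}\Sigma_Q\beta^*}{\beta_P^{*\top}\Sigma_Q\beta_P^*},
\qquad
\kappa_d=\frac{\tr(\Sigma_Q\Pi_P)}{d_P}.
\]
The original definition of $\gamma_d$ has the denominator $d_P\sigma_\beta^2$,
which is asymptotically equivalent by \eqref{eq:s} below.

\begin{assumption}[Parameters]\label{as:B}
The sequences $\gamma_d,\mu_d,\kappa_d$ have limits
$\gamma,\mu,\kappa\in(0,\infty)$.
\end{assumption}

Some control of the spectrum of $\Sigma_Q$ is needed as well.
\citet{lejeune24} suggest a bounded operator norm and non-vanishing overlap
with $\Pi_P$, and the proof of their Lemma~11 relies on the norm bound. The
following condition is much weaker: if $\|\Sigma_Q\|=O(1)$ and
$\liminf\kappa_d>0$, then the ratio of the trace to the norm is of order $d$.

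\begin{assumption}[Effective rank]\label{as:C}
Almost surely, $\beta_P^{*\top}\Sigma_Q\beta_P^*>0$ for large $d$, so that
$\mu_d$ is defined, and
$\|\Sigma_Q\Pi_P\|=o\big(\tr(\Sigma_Q\Pi_P)/\log d\big)$.
\end{assumption}

\subsection{Main Result}

\begin{definition}\label{def:relation}
A monotonic relation is a strictly increasing real function $f$, determined by
$(P,Q,\beta^*)$, with the following property. For each training procedure,
almost surely, $\RQ\to f(p)$ along every subsequence on which $\RP$ has a
finite limit $p$.
\end{definition}

We do not require $f$ to be continuous. As in the original proof, constant
functions are excluded, and the null set may depend on the procedure.

\begin{theorem}[Monotonic risk relations]\label{thm:main}
Under Assumptions~\ref{as:A} and~\ref{as:C}, the following hold for almost
every realization of the sequence $(\beta^*,\Sigma_Q)$.
\begin{enumerate}[label=\normalfont(\alph*)]
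\item Regression. A monotonic relation exists if and only if
Assumption~\ref{as:B} holds with $\gamma=\kappa$. It is then given by
\begin{equation}\label{eq:f-reg}
f(p)=\gamma p+\gamma r_P\sigma_\beta^2(\mu-1).
\end{equation}
\item Classification. A monotonic relation exists if and only if $\mu_d$ and
$\rho_d=\kappa_d/\gamma_d$ have limits $\mu,\rho\in(0,\infty)$. In particular
it exists under Assumption~\ref{as:B}, with $\rho=\kappa/\gamma$. It is the
function $f\colon[0,1]\to[0,1]$ defined by
\begin{equation}\label{eq:f-class}
\cos(\pi f(p))=
\frac{\cos(\pi p)}{\sqrt{\mu\big(\cos^2(\pi p)+\rho\sin^2(\pi p)\big)}}.
\end{equation}
Thus, for $p\ne1/2$,
\begin{equation}\label{eq:sec}
\sec^2(\pi f(p))=\rho\mu\big(\sec^2(\pi p)-1\big)+\mu,
\end{equation}
and, for $\mu=1$ and $0<p<1/2$,
\begin{equation}\label{eq:tan}
\log\tan(\pi f(p))=\log\tan(\pi p)+\tfrac12\log\rho .
\end{equation}
\end{enumerate}
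In both cases, when the relation exists, $\RQ-f(\RP)\to0$ almost surely for
every training procedure.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. It gives the necessary conditions
even if the ratio $\delta$ is held fixed.

\subsection{Settings That Require the Amended Statement}\label{sec:amend}

Theorem~\ref{thm:main} differs from the printed statement of
\citet[Theorem~3]{lejeune24} in two places, and in each the printed statement
fails if read literally.

First, the printed statement does not list a condition on the spectrum of
$\Sigma_Q$. Appendix~\ref{app:example} gives a shift that satisfies
Assumptions~\ref{as:A} and~\ref{as:B} with $\gamma=\kappa$ but admits no
relation for either metric. It also shows that the $o(\cdot)$ in
Assumption~\ref{as:C} cannot be relaxed to $O(\cdot)$.

Second, the printed statement says that Assumption~\ref{as:B} itself is
necessary in~(b). However, misclassification error does not see the scale of
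$\Sigma_Q$. For $\Sigma_Q=(2+(-1)^d)\Pi_P$ we have $\RQ=\RP$, although
$\gamma_d$ and $\kappa_d$ oscillate. The condition in~(b) is exactly
Assumption~\ref{as:B} for the normalized covariance $\Sigma_Q/\kappa_d$. It
agrees with the printed condition whenever the scale $\kappa_d$ has a positive
finite limit.

\section{Conclusion}

The monotonic risk relations follow from the symmetry of the training
distribution. In the proof of sufficiency, the ERM problem matters only
because its solution lies in the range of $\Pi_P$, rotates with the
covariates, and, for regression, has norm $O(\sqrt d)$. The relations
therefore hold for every estimator with these properties. For example, the
classification relation holds for gradient descent started at zero and stopped
early, with any differentiable loss.

The argument does not find the limit of either risk separately. Nor does it
address the extensions to general $\Sigma_P$ and to other penalties in the
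appendix of \citet{lejeune24}, which lie outside their main theorem and lack
this symmetry.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

The argument has four steps.
\begin{enumerate}[label=(Step~\arabic*),leftmargin=*]
\item \emph{Symmetry.} The part of $\hb$ orthogonal to $\beta_P^*$ has a
uniform direction (Lemma~\ref{lem:symmetry}).
\item \emph{Concentration.} On the resulting plane, $\Sigma_Q$ is
asymptotically $\operatorname{diag}(\gamma_d,\kappa_d)$
(Lemma~\ref{lem:plane}).
\item \emph{Range of the coefficients.} The coordinates of $\hb/\sqrt d$ in
this plane are bounded, and their possible limits include a cone
(Lemma~\ref{lem:range}).
\item \emph{The two metrics.} We write both risks in these coordinates and
compare them.
\end{enumerate}

We use the Hanson--Wright inequality \citep[Theorem~1.1]{rudelson13}: if $z$
has i.i.d.\ centered sub-Gaussian entries of variance one, then for every
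square matrix $A$ and every $t>0$,
\[
\Pr\big(|z^\top Az-\tr A|>t\big)\le
2\exp\Big(-c_0\min\Big\{\frac{t^2}{\|A\|_F^2},\frac{t}{\|A\|}\Big\}\Big),
\]
where $c_0>0$ depends only on the law of the entries. Fix that law, and let
$A_d$ be deterministic and positive semidefinite. Then, however the vectors
$z_d$ for different $d$ are coupled,
\begin{equation}\label{eq:hw}
\tr A_d=O(t_d),\quad \|A_d\|=o(t_d/\log d)
\quad\Longrightarrow\quad
z_d^\top A_dz_d=\tr A_d+o(t_d)\ \text{ a.s.}
\end{equation}
Indeed, $\|A_d\|_F^2\le\|A_d\|\tr A_d$, so for $t=\epsilon t_d$ the minimum
grows faster than $\log d$, and the Borel--Cantelli lemma applies.

Taking $z_d=\beta^*/\sigma_\beta$, $A_d=\Pi_P$, and $t_d=d$ gives, almost
surely,
\begin{equation}\label{eq:s}
s_d:=\|\beta_P^*\|/\sqrt d\ \longrightarrow\ s:=\sigma_\beta\sqrt{r_P}.
\end{equation}
From now on we condition on a sequence $(\beta^*,\Sigma_Q)$ that satisfies
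\eqref{eq:s} and Assumption~\ref{as:C}, and we take $d$ large. All limits are
almost sure.

\subsection{Step 1: Symmetry}

Let $V$ be the range of $\Pi_P$, let $e=\beta_P^*/\|\beta_P^*\|$, and let
$\Pi_W$ be the orthogonal projection onto $W=V\cap e^\perp$.

\begin{lemma}\label{lem:symmetry}
We can write $\hb/\sqrt d=a_de+c_du$, where $a_d\in\R$ and $c_d\ge0$ are
random and $u$ is uniform on the unit sphere of $W$.
\end{lemma}

\begin{proof}
The objective in \eqref{eq:erm} is strongly convex, so it has a unique
minimizer. Since $x_i\in V$, projecting $\beta$ onto $V$ preserves the loss
and does not increase the penalty. Hence $\hb\in V$.

Let $U$ be an orthogonal matrix that fixes $W^\perp$ pointwise, and replace
each $x_i$ by $Ux_i$. This preserves the joint law of the covariates and
noise. It leaves the labels unchanged, because $\beta^*\in W^\perp$, and so it
turns the minimizer into $U\hb$. Therefore the law of $\Pi_W\hb$ is invariant
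under all orthogonal maps of $W$. Take $u$ to be the direction of $\Pi_W\hb$,
or an independent uniform direction if $\Pi_W\hb=0$.
\end{proof}

\subsection{Step 2: Concentration}

By definition, $e^\top\Sigma_Qe=\gamma_d$. The next lemma supplies the other
two entries of $\Sigma_Q$ on the plane spanned by $e$ and $u$.

\begin{lemma}\label{lem:plane}
We have $u^\top\Sigma_Qu=(1+o(1))\kappa_d$ and
$e^\top\Sigma_Qu=o(\sqrt{\gamma_d\kappa_d})$. Consequently, uniformly over
$(a,c)\in\R^2$,
\begin{equation}\label{eq:plane}
(ae+cu)^\top\Sigma_Q(ae+cu)=(1+o(1))(\gamma_da^2+\kappa_dc^2).
\end{equation}
\end{lemma}

\begin{proof}
Multiplying $u$ by an independent $\chi_{d_P-1}$ variable gives a standard
Gaussian vector $g$ in $W$ with $u=g/\|g\|$. The matrix $S=\Sigma_Q\Pi_P$ is
positive semidefinite, agrees with $\Sigma_Q$ on $V$, and has trace
$T=d_P\kappa_d$. Put $v=\Pi_WSe/\sqrt{\gamma_d}$. Then
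\[
\gamma_d\le\|S\|,\qquad
\|v\|^2\le\frac{e^\top S^2e}{e^\top Se}\le\|S\|,\qquad
\|S\|=o(T/\log d).
\]
Apply \eqref{eq:hw} in an orthonormal basis of $W$, to $\Pi_W$ with $t_d=d$
and to $\Pi_WS\Pi_W$ and $vv^\top$ with $t_d=T$. These matrices have traces
$d_P-1$, $T-\gamma_d$, and $\|v\|^2$, so
\[
\|g\|^2=(1+o(1))d_P,\qquad
g^\top Sg=(1+o(1))T,\qquad
(e^\top Sg)^2/\gamma_d=o(T).
\]
Dividing the last two estimates by the first proves the first two claims.
They imply \eqref{eq:plane} because
$2|ac|\sqrt{\gamma_d\kappa_d}\le\gamma_da^2+\kappa_dc^2$.
\end{proof}

Since \eqref{eq:plane} is uniform, we may substitute random coefficients into
it without knowing their law.

\subsection{Step 3: Range of the Coefficients}

\begin{lemma}\label{lem:range}\hfill
\begin{enumerate}[label=\normalfont(\roman*)]
\item For every training procedure, $(a_d,c_d)$ is almost surely bounded.
\item If $\delta,c>0$ and $|a|\le c\sqrt{2\delta/(\pi r_P)}$, then some
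training procedure with ratio $\delta$ has $(a_d,c_d)\to(a,c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\sqrt d\,x_i=\zeta_ie+w_i$, with independent $\zeta_i\sim\N(0,1)$ and
$w_i\sim\N(0,\Pi_W)$. Since $x_i^\top\beta^*=s_d\zeta_i$, the labels are
independent of the $w_i$. Hence, for any $h\in\R^n$ that is a function of the
labels,
\begin{equation}\label{eq:sum}
\sqrt d\sum_ih_ix_i=(h^\top\zeta)\,e+\|h\|\,w
\qquad\text{for some } w\sim\N(0,\Pi_W).
\end{equation}
By \eqref{eq:hw}, $\|\zeta\|^2/n\to1$ and $\|w\|^2/d\to r_P$.

(i) Let $h_i$ be the right derivative of $\ell(y_i,\cdot)$ at zero, so that
$\|h\|=O(\sqrt n)$ by (A4). Comparing the objective at $\hb$ and at $0$ and
using convexity,
\[
\frac\lambda2\|\hb\|^2
\le\sum_i\big(\ell(y_i,0)-\ell(y_i,x_i^\top\hb)\big)
\le\Big\|\sum_ih_ix_i\Big\|\,\|\hb\|.
\]
By \eqref{eq:sum}, $\|\sum_ih_ix_i\|=O(\sqrt d)$. Thus $\|\hb\|=O(\sqrt d)$.

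(ii) Take $\ell(y,z)=-yz$ and $y_i=\xi_i\sign(x_i^\top\beta^*)$, where the
$\xi_i$ are i.i.d.\ signs with mean $\tau\in[-1,1]$. Conditions (A2) and (A4)
hold because $\ell$ is bilinear and $|y_i|=1$. The minimizer is
$\hb=\lambda^{-1}\sum_iy_ix_i$, so \eqref{eq:sum} with $h=y$ gives
\[
a_d=\frac1{\lambda d}\sum_i\xi_i|\zeta_i|
\to\frac{\delta\tau}{\lambda}\sqrt{\frac2\pi},
\qquad
c_d=\frac{\sqrt n\,\|w\|}{\lambda d}\to\frac{\sqrt{\delta r_P}}{\lambda}.
\]
The first limit holds by Borel--Cantelli, since the average of the
$\xi_i|\zeta_i|$ has fourth central moment $O(n^{-2})$. Choose $\lambda$ to
match $c$, and then $\tau$ to match $a$.
\end{proof}

\subsection{Step 4: Squared Error}

Write $\beta^*/\sqrt d=s_de+\eta$ with $\eta\in V^\perp$. Since $\Sigma_Q$
commutes with $\Pi_P$, the vector $\Sigma_Q\eta$ is orthogonal to $V$. The
definition of $\mu_d$ therefore gives
\[
\nu_d:=\eta^\top\Sigma_Q\eta=\gamma_ds_d^2(\mu_d-1)\ge0 .
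\]
The squared error under $\N(0,\Sigma/d)$ is
$(\hb-\beta^*)^\top\Sigma(\hb-\beta^*)/d$, so by \eqref{eq:plane},
\begin{equation}\label{eq:reg}
\RP=(a_d-s_d)^2+c_d^2,\qquad
\RQ=(1+o(1))\big(\gamma_d(a_d-s_d)^2+\kappa_dc_d^2\big)+\nu_d .
\end{equation}

\paragraph{Sufficiency.}
If Assumption~\ref{as:B} holds with $\gamma=\kappa$, then \eqref{eq:reg} reads
$\RQ=(\gamma+o(1))\RP+\gamma s^2(\mu-1)+o(1)$. By Lemma~\ref{lem:range}(i),
$\RP$ is bounded. Hence $\RQ-f(\RP)\to0$ for the continuous, strictly
increasing function \eqref{eq:f-reg}.

\paragraph{Necessity.}
Let $f$ be any monotonic relation. For a large enough $m$,
Lemma~\ref{lem:range}(ii) provides three procedures with
\[
(a_d,c_d)\to(s+\sqrt j,\sqrt k),\qquad (j,k)=(1,m),\ (2,m),\ (1,m+1).
\]
For each of them $\RP\to j+k$. All terms in \eqref{eq:reg} are nonnegative, so
$\RQ=(1+o(1))(j\gamma_d+k\kappa_d+\nu_d)$. Therefore
\[
j\gamma_d+k\kappa_d+\nu_d\to f(j+k).
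\]
Subtracting the first of these three limits from the other two shows that
$\gamma_d$ and $\kappa_d$ both tend to $f(m+2)-f(m+1)>0$. Then $\nu_d$
converges, and so does $\mu_d=1+\nu_d/(\gamma_ds_d^2)$. This proves part~(a).

\subsection{Step 4: Misclassification Error}

The misclassification error under $\N(0,\Sigma/d)$ is $1/\pi$ times the angle
between $\Sigma^{1/2}\beta^*$ and $\Sigma^{1/2}\hb$. This classical formula
holds because a standard Gaussian vector has a uniform direction in a plane
containing both vectors, and the two signs differ on two opposite sectors of
that angle. For $\hb\ne0$ it gives
\[
\big(\cos(\pi\RP),\sin(\pi\RP)\big)=\frac{(a_d,c_d)}{\sqrt{a_d^2+c_d^2}},
\qquad
\cos(\pi\RQ)=\frac{\gamma_da_d+c_d\,e^\top\Sigma_Qu}
{\sqrt{(1+o(1))\,\mu_d\gamma_d(\gamma_da_d^2+\kappa_dc_d^2)}},
\]
where we used \eqref{eq:plane}, $\Sigma_Q\eta\perp V$, and
$\beta^{*\top}\Sigma_Q\beta^*/d=\mu_d\gamma_ds_d^2$. Since $\mu_d\ge1$ and
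$e^\top\Sigma_Qu=o(\sqrt{\gamma_d\kappa_d})$, the second term of the numerator
contributes $o(1)$. Thus
\begin{equation}\label{eq:class}
\cos(\pi\RQ)=\frac{\cos(\pi\RP)}
{\sqrt{\mu_d\big(\cos^2(\pi\RP)+\rho_d\sin^2(\pi\RP)\big)}}+o(1).
\end{equation}
This also holds for $\hb=0$, where both risks are $1/2$.

\paragraph{Sufficiency.}
Suppose that $\mu_d\to\mu$ and $\rho_d\to\rho$ in $(0,\infty)$. The
denominator in \eqref{eq:class} is then bounded away from zero, so replacing
$\mu_d,\rho_d$ by their limits costs $o(1)$. As $\arccos$ is uniformly
continuous, $\RQ-f(\RP)\to0$ for the continuous function \eqref{eq:f-class}.
This function is strictly increasing, because
$t\mapsto t/\sqrt{t^2+\rho(1-t^2)}$ has derivative
$\rho\,(t^2+\rho(1-t^2))^{-3/2}>0$ on $[-1,1]$. Squaring and inverting
\eqref{eq:f-class} gives $\sec^2(\pi f(p))=\mu+\mu\rho\tan^2(\pi p)$, which is
\eqref{eq:sec}. For $\mu=1$ it gives \eqref{eq:tan}, since $f(p)<1/2$ when
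$p<1/2$.

\paragraph{Necessity.}
Let $f$ be any monotonic relation. By Lemma~\ref{lem:range}(ii), each $p$ in
some interval $(p_0,1/2)$ is the limit of $\RP$ for some procedure. For such
$p$, \eqref{eq:class} gives $0\le f(p)\le1/2$, and strict monotonicity improves
this to $f(p)<1/2$. We may therefore square and invert \eqref{eq:class}. Since
$\tan(\pi\RP)/\tan(\pi p)\to1$, we obtain
\[
\mu_d+\mu_d\rho_d\tan^2(\pi p)\to\sec^2(\pi f(p)).
\]
Subtracting these limits at two points $p_1<p_2$ shows that $\mu_d\rho_d$ has
a positive finite limit. It follows that $\mu_d$ converges to some $\mu\ge1$,
and then that $\rho_d$ converges to some $\rho\in(0,\infty)$. This proves
part~(b) and completes the proof of Theorem~\ref{thm:main}.
\hfill$\blacksquare$

\section{Details on the Assumptions}

The two observations below are not used in the proof of
Theorem~\ref{thm:main}.

\subsection{Sharpness of the Effective Rank Condition}\label{app:example}

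Let $\Pi_P=I$, let $v$ be a unit vector orthogonal to $e$, and set
\[
\Sigma_Q=I+\theta_d\,(ee^\top+d\,vv^\top),\qquad
\theta_d=1\quad\text{or}\quad\theta_d=1/\log d .
\]
Then $\gamma_d=1+\theta_d$, $\mu_d=1$, and $\kappa_d=\gamma_d+\theta_d/d$, so
Assumption~\ref{as:B} holds with $\gamma=\kappa$. Take the procedure of
Lemma~\ref{lem:range}(ii) with $(a,c)=(s,1)$ and $\delta$ large. For both
metrics, $\RP$ converges. Here $u=w/\|w\|$, and $G_d=v^\top w$ is standard
normal. We have $e^\top\Sigma_Qu=0$ and
\[
u^\top\Sigma_Qu=(1+o(1))(1+\theta_dG_d^2).
\]
Up to a factor $1+o(1)$, this quantity equals $\RQ$ in regression and
$\gamma s^2\tan^2(\pi\RQ)$ in classification.

For $\theta_d=1$, it converges in law to $1+\chi_1^2$, so no relation exists.
For $\theta_d=1/\log d$, we have $\tr\Sigma_Q/\|\Sigma_Q\|\sim\log d$. Draw
the training sets for different $d$ independently. By the second
Borel--Cantelli lemma, each of the events $G_d^2>\log d$ and $G_d^2<1$ occurs
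infinitely often. So $\RQ$ almost surely fails to converge, and again no
relation exists.

\subsection{Necessity Using Only Ridge Regression}

The necessary conditions remain valid if the loss must be nonnegative and
jointly convex. In Lemma~\ref{lem:range}(ii), multiply the labels and
$\lambda$ by $L>0$ and use the loss $(y-z)^2/2$. If $X$ has rows $x_i^\top$,
the estimate $\hb$ is replaced by $(I+X^\top X/(L\lambda))^{-1}\hb$. We have
$\|X\|\le C(1+\sqrt{n/d})$ with probability at least $1-2\exp(-n-d)$, for an
absolute constant $C$ \citep[Remark~3.3]{rudelson13}. The new coefficients are
therefore eventually within $O(1/L)$ of $(a,c)$. Letting $L\to\infty$ after
$d\to\infty$ recovers the limits used in the two necessity arguments, provided
that $f$ is continuous at $m+1$ and $m+2$, or at $p_1$ and $p_2$. A monotone
function has only countably many discontinuities, so the real numbers
$m,p_1,p_2$ can be chosen in this way.

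\begin{thebibliography}{10}

\bibitem[El~Karoui et~al.(2013)]{elkaroui13}
N.~El~Karoui, D.~Bean, P.~J. Bickel, C.~Lim, and B.~Yu.
On robust regression with high-dimensional predictors.
\emph{Proceedings of the National Academy of Sciences}, 110(36), 2013.

\bibitem[LeJeune et~al.(2024)]{lejeune24}
D.~LeJeune, J.~Liu, and R.~Heckel.
Monotonic risk relationships under distribution shifts for regularized risk
minimization.
\emph{Journal of Machine Learning Research}, 25(54):1--37, 2024.
Numbering follows arXiv:2210.11589.

\bibitem[Loureiro et~al.(2021)]{loureiro21}
B.~Loureiro, C.~Gerbelot, H.~Cui, S.~Goldt, F.~Krzakala, M.~M\'ezard, and
L.~Zdeborov\'a.
Learning curves of generic features maps for realistic datasets with a
teacher-student model.
In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Miller et~al.(2021)]{miller21}
J.~Miller, R.~Taori, A.~Raghunathan, S.~Sagawa, P.~W. Koh, V.~Shankar,
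P.~Liang, Y.~Carmon, and L.~Schmidt.
Accuracy on the line: On the strong correlation between out-of-distribution
and in-distribution generalization.
In \emph{International Conference on Machine Learning}, 2021.

\bibitem[Patil et~al.(2024)]{patil24}
P.~Patil, J.-H. Du, and R.~J. Tibshirani.
Optimal ridge regularization for out-of-distribution prediction.
arXiv:2404.01233, 2024.

\bibitem[Recht et~al.(2019)]{recht19}
B.~Recht, R.~Roelofs, L.~Schmidt, and V.~Shankar.
Do ImageNet classifiers generalize to ImageNet?
In \emph{International Conference on Machine Learning}, 2019.

\bibitem[Rudelson and Vershynin(2013)]{rudelson13}
M.~Rudelson and R.~Vershynin.
Hanson--Wright inequality and sub-gaussian concentration.
\emph{Electronic Communications in Probability}, 18, 2013.
Numbering follows arXiv:1306.2872.

\bibitem[Tripuraneni et~al.(2021)]{tripuraneni21}
N.~Tripuraneni, B.~Adlam, and J.~Pennington.
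Covariate shift in high-dimensional random feature regression.
arXiv:2111.08234, 2021.

\bibitem[van Rooyen et~al.(2015)]{vanrooyen15}
B.~van Rooyen, A.~K. Menon, and R.~C. Williamson.
Learning with symmetric label noise: The importance of being unhinged.
In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem[Zhao et~al.(2022)]{zhao22}
Q.~Zhao, P.~Sur, and E.~J. Cand\`es.
The asymptotic distribution of the MLE in high-dimensional logistic models:
Arbitrary covariance.
\emph{Bernoulli}, 28(3), 2022. Numbering follows arXiv:2001.09351.

\end{thebibliography}

\end{document}
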